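# A Critical Dimension for Supremum Norm Posterior Contraction and Credible Sets in Multivariate Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a regression function on $[0,1]^d$ has known Hölder smoothness $\alpha>1$ and that the design density is bounded from below. The function and its mixed partial derivatives can then be estimated at the classical supremum norm rates. We ask whether a posterior distribution can do the same when the prior does not depend on the design. Let $r$ be the largest integer below $\alpha$. Among priors on functions that are differentiable within the cells of the usual spline grid, one that attains the minimax exponents for all derivatives up to order $r$ exists if and only if $d\le 1+2(\alpha-r)$. For integer $\alpha$ the condition is $d\le3$. Above the critical dimension, every prior and every penalized least squares estimator loses a power of $n$, at a fixed regression function and a fixed design density that is smooth except at one point. Credible bands then either fail to cover or are polynomially too wide. For priors supported on a Hölder ball, the loss occurs for the function itself in every dimension $d\ge2$.

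## 1. Introduction

Suppose that we observe
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where the $X_i$ are i.i.d. from a distribution $G$ on $[0,1]^d$, and the errors are i.i.d. $\mathrm N(0,1)$ and independent of the covariates. The distribution $G$ factors out of the likelihood. If $f$ and $G$ are independent under the prior, the posterior of $f$ therefore depends on the data only through the residual sum of squares, in which all observations have equal weight.

Yoo and Ghosal [19] showed that a single tensor-product B-spline prior gives the minimax $L_\infty$-rates for $f$ and all its mixed partial derivatives of order below the smoothness. Inflated credible bands from this prior have frequentist coverage and nearly optimal size. They assume a positive and continuous design density. Two-sided bounds on the density are also used in the frequentist theory of regression splines [8].

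Only the lower bound on the density is needed for the minimax rates, since surplus observations can be discarded. A posterior distribution cannot discard them. We ask whether a well-chosen prior can make up for this.

Other $L_\infty$-contraction results were obtained by Giné and Nickl [4] and Castillo [2], and adaptive results appear in [7, 14, 20, 21]. Polynomial losses are known for particular families, such as sieve priors under pointwise loss [1] and Gaussian priors for spatially inhomogeneous or compositional functions [14, 6]. Those results do not exclude a better prior.

That ignoring the design can harm Bayesian inference was observed by Robins and Ritov [13] and developed by Ritov, Bickel, Gamst and Kleijn [12]; see also [11]. Their design-related examples concern real functionals that are estimable at the rate $n^{-1/2}$. One is the partially linear model, where the bias of penalized fits was found by Rice [10]. We borrow from this work the idea of confounding a slope with a rough feature of the design.

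Degenerate designs have been studied for local polynomial estimators by Gaïffas [3]. Ma, Pathak and Wainwright [9] proved that, under bounded covariate shift and $L_2$-loss, least squares over a Hilbert ball can be suboptimal while kernel ridge regression is nearly optimal. Schmidt-Hieber and Zamolodtchikov [15] proved that univariate Lipschitz least squares attains the optimal local rate for doubling designs. Recent work on uniform errors of least squares includes [22, 23].

We show that for derivatives the obstruction can apply to every prior and every penalty. Consider estimating all derivatives up to an order $r\ge1$ of an $\alpha$-smooth function.

- If $\alpha-r<(d-1)/2$, no prior attains the minimax exponents.
- If $r$ is the largest integer below $\alpha$, which is the setting of [19], this condition is sharp. A multiresolution spline prior succeeds whenever $\alpha-r\ge(d-1)/2$.
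- For any $r$, that construction succeeds if $\alpha-r\ge d/2$.

For example, let $\alpha=3$ and $d=4$. The prior of [19] is optimal for each positive continuous design density. If the density may be unbounded near one point, the minimax rates do not change, but no prior attains them.

Section 2 gives the assumptions and the frequentist benchmark, and Section 3 describes the priors. Contraction rates are treated in Section 4 and credible sets in Section 5. Section 6 contains the proofs. They use an anti-concentration inequality for marginal likelihoods and a bound on sublevel sets, both proved in the Appendix.

## 2. Assumptions and preliminaries

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the fixed quantities $\alpha,d,s,R$ below, and $a\asymp b$ if also $b\lesssim a$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$. For a multi-index $k$, $D^k$ is the mixed partial derivative of order $|k|$. For $s>0$, let $\underline s=\lceil s\rceil-1$ be the largest integer below $s$.

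**Definition 2.1.** For a cube $K$ and $s>0$, let
$$|f|_{s,K}=\max_{|k|=\underline s}\ \sup_{x\ne y\in K}\frac{|D^kf(x)-D^kf(y)|}{\|x-y\|_\infty^{s-\underline s}},$$
with value $\infty$ if the derivatives do not exist. Put $|f|_{0,K}=0$, and omit $K$ when $K=[0,1]^d$. The Hölder ball is $\mathcal H^\alpha(R)=\{f:\|f\|_\infty+|f|_\alpha\le R\}$.

We use two standard facts. On the unit cube, $\|f\|_\infty+|f|_s$ bounds, up to a constant, all lower seminorms and all derivatives of order at most $s$. At distance $t$, the Taylor polynomial of degree $\underline s$ has error $\lesssim|f|_st^s$.

**Assumption 1.** The true function $f_0$ lies in $\mathcal H^\alpha(R)$. The design distribution lies in the class $\mathcal G$ of distributions on $[0,1]^d$ with Lebesgue density at least $1/2$.

Probability and expectation under $(f_0,G)$ are denoted by $P_0$ and $\mathrm E_0$, and the data by $\mathcal D_n$. Let
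$$J_n=\lfloor(\log_2n)/(2\alpha+d)\rfloor,\qquad h=2^{-J_n},$$
so that $1\le nh^{2\alpha+d}<2^{2\alpha+d}$. Partition $[0,1]^d$ into dyadic cubes of side $h$, called *cells*. For $0\le s\le\alpha$, define the normalized loss
$$\mathcal L_s(f,f_0)=h^{-\alpha}\max_{\text{cells }K}\big\{\|f-f_0\|_{\infty,K}+h^s|f-f_0|_{s,K}\big\}.$$
For an integer $r$, with derivatives taken within cells,
$$\mathcal L_r(f,f_0)\asymp\max_{|k|\le r}\ n^{(\alpha-|k|)/(2\alpha+d)}\,\|D^kf-D^kf_0\|_\infty .$$
Thus $\mathcal L_r\le n^{o(1)}$ means that every derivative up to order $r$ is recovered with its minimax exponent.

**Proposition 2.2.** There is an estimator $\widehat f$ such that, uniformly under Assumption 1 and with probability $1-O(n^{-1})$,
$$\|D^k\widehat f-D^kf_0\|_\infty\lesssim(\log n/n)^{(\alpha-|k|)/(2\alpha+d)}\quad\text{for }|k|<\alpha,\qquad \mathcal L_\alpha(\widehat f,f_0)\lesssim\sqrt{\log n}.$$

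These derivative rates are minimax already for the uniform design [17].

## 3. Priors and posterior distributions

Let $\mathcal F_n$ be the separable Banach space of functions whose restriction to each cell extends to a $C^1$ function on the closed cell. It contains $C^1([0,1]^d)$ and the piecewise polynomials on the grid.

A *prior* is any nonrandom Borel probability measure $\Pi$ on $\mathcal F_n$. It may depend on $n,\alpha,d,R$ and on the loss, but not on $G$ or the observed design. Its posterior is
$$d\Pi(f|\mathcal D_n)\propto e^{-S_n(f)}\,d\Pi(f),\qquad S_n(f)=\tfrac12\sum_{i=1}^n\{Y_i-f(X_i)\}^2 .$$

A *penalized least squares estimator* is a measurable minimizer of $S_n+\mathrm{pen}$, where $\mathrm{pen}:\mathcal F_n\to[0,\infty]$ is nonrandom and not identically infinite. Convexity is not required.

The positive results use the following two priors.

**The spline prior of regularity $s$.** Let $B_{j,l}$ be the cardinal tensor-product B-splines of order $\lceil\alpha\rceil+2$ and mesh $2^{-j}$ that do not vanish identically on $[0,1]^d$. Put
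$$J^*=\lceil(\log_2n)/(2\alpha)\rceil,\qquad T=\{32(3+d/(2\alpha))\log n\}^{1/2}.$$
Independently on each cell $K$, with lower corner $x_K$, set
$$f(x_K+hx)=\sum_{|k|\le\underline\alpha}\theta_kx^k+h^\alpha U_\xi(x),\qquad U_\xi=\sum_{j=0}^{J^*}2^{-js}\sum_l\xi_{j,l}B_{j,l}. \tag{3.1}$$
All coefficients are independent. The $\theta_k$ are standard normal, and the $\xi_{j,l}$ are standard normal conditioned to lie in $[-T,T]$.

**The Sobolev prior.** For an integer $\alpha>1+d/2$, this is the centered Gaussian process whose reproducing kernel Hilbert space is $W^{\alpha,2}((0,1)^d)$ with norm
$$\|f\|_{\mathbb H}^2=h^{-d}\Big\{\int f^2+\sum_{|k|=\alpha}\int(D^kf)^2\Big\}. \tag{3.2}$$
It is conjugate, and its paths are $C^r$ on the whole cube for $r<\alpha-d/2$.

## 4. Posterior contraction rates

The main result gives one distribution of regression problems on which all priors fail.

**Theorem 4.1 (Failure of all priors).** Let $d\ge2$, $\alpha>1$ and $1\le s\le\alpha$, and suppose that
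$$\alpha-s<(d-1)/2 .$$
There are $c>0$, $n_0$ and a random pair $(f_0,G)\in\mathcal H^\alpha(1)\times\mathcal G$, not depending on $n$, with the following properties. The density of $G$ is $C^\infty$ except at one point. For all $n\ge n_0$, every prior $\Pi$ and every penalized least squares estimator $\widehat f$ satisfy
$$\mathbb E\,\mathrm E_0\Pi\big(\mathcal L_s(f,f_0)\le n^c\,\big|\,\mathcal D_n\big)\le n^{-c},\qquad \mathbb E\,P_0\big(\mathcal L_s(\widehat f,f_0)\le n^c\big)\le n^{-c},$$
where $\mathbb E$ averages over $(f_0,G)$.

**Remark 4.2.** The bounds are summable along $n=2^j$. Hence, for any sequence of priors, the posterior mass above tends to zero along these sample sizes at almost every fixed pair $(f_0,G)$. By a union bound, the failure also persists if the data are used in any way to choose among at most $n^{c/2}$ priors or penalties.

The threshold has a simple explanation. Place $\Lambda^{d-1}$ clusters of observations near a hyperplane in one cell. Choose their sizes so that each cluster mean has standard error slightly above $h^\alpha\Lambda^{-s}$. A function with small loss cannot follow fluctuations of this size from one cluster to the next.

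Now displace the clusters off the hyperplane by enough to change a linear function by $h^\alpha\Lambda^{-\alpha}$. An $\alpha$-smooth truth can vanish at all displaced clusters whatever its normal slope, so the clusters carry no information about that slope. Yet they change the log marginal likelihood of a slope by a random amount of order $\Lambda^{s-\alpha+(d-1)/2}$. When the exponent is positive, this outweighs the information in the other observations.

**Theorem 4.3 (Contraction for all designs).** Let $0\le s\le\alpha$, and suppose that one of the following holds:

1. $\alpha-s\ge d/2$;
2. $\alpha-s\ge(d-1)/2$ and $s\ge\underline\alpha$;
3. $\alpha\le1$.

Then, for a large constant $C$, the spline prior of regularity $s$ satisfies
$$\sup_{f_0\in\mathcal H^\alpha(R),\,G\in\mathcal G}\mathrm E_0\Pi\big(\mathcal L_s(f,f_0)>C(\log n)^{3/2}\,\big|\,\mathcal D_n\big)=O(n^{-1}).$$

**Theorem 4.4 (A smooth conjugate prior).** Let $\alpha$ and $r$ be integers with $1\le r<\alpha-d/2$. Then the Sobolev prior satisfies the conclusion of Theorem 4.3 for $s=r$, with $(\log n)^{1/2}$ in place of $(\log n)^{3/2}$.

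Call an order $r$ *attainable* if some sequence of priors satisfies $\mathrm E_0\Pi(\mathcal L_r(f,f_0)>n^\epsilon|\mathcal D_n)\to0$ for every $\epsilon>0$, $f_0\in\mathcal H^\alpha(1)$ and $G\in\mathcal G$.

**Corollary 4.5 (Critical dimension).** Let $\alpha>1$.

(a) The order $\underline\alpha$ is attainable if and only if $d\le1+2(\alpha-\underline\alpha)$. For integer $\alpha$, this is the condition $d\le3$.

(b) Suppose that $d\le2$, or that $\alpha$ is an integer and $d$ is even or equal to $3$. Then an integer order $1\le r<\alpha$ is attainable if and only if $\alpha-r\ge(d-1)/2$.

A prior that encodes the smoothness assumption fails even for the function itself.

**Corollary 4.6 (Priors on a Hölder ball).** Let $d\ge2$ and $\alpha>1$. Take $c$ and $(f_0,G)$ from Theorem 4.1 with $s=\alpha$. For large $n$, every prior supported on $\mathcal H^\alpha(n^c/3)$ satisfies
$$\mathbb E\,\mathrm E_0\Pi\big(\|f-f_0\|_\infty\le\tfrac13n^{c-\alpha/(2\alpha+d)}\,\big|\,\mathcal D_n\big)\le n^{-c}.$$
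The corresponding bound holds for least squares over any subset of this ball.

**Remark 4.7.** Some cases remain undecided. The theorems leave open the orders $1\le r<\underline\alpha$ with $(d-1)/2\le\alpha-r<d/2$, and the order $r=0$ with $1<\alpha<d/2$. The lower bound includes all globally smooth priors, whereas draws from (3.1) can jump across cell faces. We do not know whether case 2 of Theorem 4.3 can be achieved without jumps. The exponent $c$ has not been optimized.

## 5. Credible sets for $f$ and its derivatives

An $\mathcal L_r$-ball gives simultaneous bands for all derivatives up to order $r$. By Proposition 2.2, there are confidence sets of $\mathcal L_r$-diameter $O(\sqrt{\log n})$ whose coverage tends to one uniformly under Assumption 1. Fix a credibility level $1-\gamma\in(0,1)$.

**Theorem 5.1 (Credible bands).**

(a) In the setting of Theorem 4.1, let $\Pi$ be any prior. Let $\mathcal C_n$ be any data-dependent set with posterior probability at least $1-\gamma$, for instance a credible ball inflated by an arbitrary factor. Then
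$$\mathbb E\,P_0\big(f_0\in\mathcal C_n\ \text{ and }\ \mathrm{diam}_{\mathcal L_s}\mathcal C_n\le n^c\big)\le n^{-c}/(1-\gamma).$$

(b) In the setting of Theorem 4.3, take an $\mathcal L_s$-ball of posterior probability at least $1-\gamma$ whose radius is at most twice the infimum over all such balls. Multiply its radius by $(\log n)^2$. Uniformly under Assumption 1, with probability tending to one, the resulting set contains $f_0$ and has radius $O((\log n)^{7/2})$.

## 6. Proofs

Fix $j_0$ such that every polynomial $Q$ of degree at most $\underline\alpha$ satisfies $|Q|\ge\|Q\|_\infty/2$ on some dyadic subcube of $[0,1]^d$ of side $2^{-j_0}$. This is possible because $\|\nabla Q\|_\infty\lesssim\|Q\|_\infty$.

Let $\Omega_n$ be the event that every dyadic cube of side $2^{-j_0}h$ contains at least $n(2^{-j_0}h)^d/4$ design points. Chernoff's inequality gives $P_0(\Omega_n^c)=O(n^{-1})$ uniformly over $\mathcal G$. For a cell $K$, let $\mu_K$ put mass $h^{2\alpha}$ at each point $(X_i-x_K)/h$ with $X_i\in K$. On $\Omega_n$, every subcube of side $2^{-j_0}$ has $\mu_K$-mass bounded away from zero. Hence
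$$\|Q\|_\infty\le C\|Q+W\|_{\mu_K}+2\|W\|_\infty \tag{6.1}$$
for every such polynomial $Q$ and every bounded function $W$.

### Proof of Proposition 2.2

Take a dyadic $\tilde h\ge h$ with $\tilde h\asymp(\log n/n)^{1/(2\alpha+d)}$. On $\Omega_n$, keep only the first $\lfloor n(2^{-j_0}\tilde h)^d/4\rfloor$ observations in each dyadic cube of side $2^{-j_0}\tilde h$. On each dyadic cube of side $\tilde h$, fit a polynomial of degree $\underline\alpha$ to the retained data by least squares.

As in (6.1), the normalized empirical norm of the retained points dominates the supremum norm on polynomials, up to a constant. The fit minus the Taylor polynomial of $f_0$ is the projection of the Taylor remainder plus the projection of the noise. The first has empirical norm $O(\tilde h^\alpha)$. The second has empirical norm $O(\{\log n/(n\tilde h^d)\}^{1/2})=O(\tilde h^\alpha)$ on all cubes, with probability $1-O(n^{-1})$. Equivalence of norms on polynomials gives all the assertions. ∎

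### Proof of Theorem 4.1

*Step 1: parameters.* For an integer $J$, put $h=2^{-J}$ and $M=2^{\lfloor\kappa J\rfloor}$, with $\kappa>0$ fixed below. Choose successively $\Lambda_0,B,\Lambda_1,\Lambda_2$ as powers of $M$, with positive integer exponents depending only on $\alpha,s,d$, such that $\Lambda_2\ge\Lambda_1$ and
$$\Lambda_0^{\alpha-1}\ge M^{12},\quad B\ge M\Lambda_0^{2\alpha+d},\quad \Lambda_1^{(d-1)/2}\ge BM^{20},\quad \Lambda_2^{\,s-\alpha+(d-1)/2}\ge BM^{20}\Lambda_1^s. \tag{6.2}$$
The last choice uses the hypothesis $\alpha-s<(d-1)/2$. Now fix $\kappa$ so small that $\max(\Lambda_0^2,M^{14},\Lambda_2^{d-1+2s})\le1/h$. With a small constant $c_0>0$, define
$$H=\Lambda_0h,\quad \delta=h/\Lambda_2,\quad N=\Lambda_2^{d-1},\quad \lambda=c_0H^{\alpha-1},\quad p_J=M^{-14}(\Lambda_2/\Lambda_1)^{2s}h^d .$$
Then $H\le h^{1/2}$, $\delta\ge h^2$ and $Np_J\le h$. We consider only $J\ge J_0$, for a large $J_0$.

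*Step 2: the random pair.* Let $Q_J$ be the cube of side $H$ centered at $x_J=(1/J,1/3,\dots,1/3)$. These cubes are disjoint and accumulate at one point. Let $K_J$ be the dyadic cube of side $h$ containing $x_J$. The hyperplane $\{x_d=1/3\}$ is at distance at least $h/3$ from the two faces of $K_J$ parallel to it. Divide its intersection with $K_J$ into $N$ cubes of dimension $d-1$ and side $\delta$, with centers $z_1,\dots,z_N$.

Independently for each $J$, draw $\tau$ uniformly from $\{1/M,2/M,\dots,1\}$ and independent standard normal variables $Z_1,\dots,Z_N$. Put
$$\zeta_t=\frac{\delta^\alpha}{M\lambda}\,Z_t\,1\{|Z_t|\le\sqrt M\}.$$
Then $|\lambda\zeta_t|\le\delta^\alpha M^{-1/2}$ and $|\zeta_t|\le\delta/8$.

Fix a $C^\infty$ function $0\le\phi\le1$ that is supported in $(-1/2,1/2)^d$ and equals one on $[-1/4,1/4]^d$. Set
$$f_J(x)=\tau\lambda\Big\{(x_d-\tfrac13)\,\phi\Big(\frac{x-x_J}{H}\Big)-\sum_{t=1}^N\zeta_t\,\phi\Big(\frac{x-z_t}{\delta}\Big)\Big\},\qquad f_0=\sum_{J\ge J_0}f_J .$$
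The large bumps have disjoint supports, width $H$ and amplitude at most $c_0H^\alpha$. The small bumps have disjoint supports, width $\delta$ and amplitude at most $\delta^\alpha M^{-1/2}$. Hence $f_0\in\mathcal H^\alpha(1)$ and $|f_J|\le H^\alpha$, if $c_0$ is small and $J_0$ is large. With $e_d$ the last coordinate vector,
$$f_0(z_t+\zeta_te_d)=0\qquad\text{for every }t\text{ and every value of }\tau. \tag{6.3}$$

For each $J$ and $t$, let $G$ give mass $p_J$ to a $C^\infty$ density supported within distance $h^{3(2\alpha+d)}$ of $z_t+\zeta_te_d$. We call this component a cluster. The clusters have total mass at most $\sum_{J\ge J_0}2^{-J}\le1/2$. The remaining mass is spread uniformly on $[0,1]^d$. Thus $G$ has the stated properties.

*Step 3: reduction of the likelihood.* Fix a large $n$, and from now on take $J=J_n$. Let $I_t$ index the observations drawn from cluster $t$ of level $J$. Put $I=\bigcup_tI_t$, $k_t=|I_t|$ and
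$$k=np_J\asymp M^{-14}(\Lambda_2/\Lambda_1)^{2s}h^{-2\alpha}.$$
Note that $k\ge1/h$. Condition on the variables defining the other levels, on the mixture labels of all observations, and on $(X_i,\varepsilon_i)$ for $i\notin I$. This leaves the joint law of $\tau$, $(Z_t)$ and $(\varepsilon_i)_{i\in I}$ unchanged.

Outside an event of probability $o(1/M)$, the following hold:

- $k/2\le k_t\le2k$ for all $t$;
- at most $2nH^d$ points $X_i$ with $i\notin I$ lie in $Q_J$;
- $\max_t|Z_t|\le\sqrt M$ and $\max_i|\varepsilon_i|\le n$.

The first two properties depend only on the conditioning variables, and we assume them. We do not condition on the third.

Define $y_t=k_t^{-1/2}\sum_{i\in I_t}\varepsilon_i$ and $\tilde v_t=\sqrt{k_t}\,\delta^\alpha Z_t/M$. Then $y\sim\mathrm N(0,I_N)$. The $\tilde v_t$ are independent centered normal variables with standard deviations in $[a_*,2a_*]$, where
$$a_*=\sqrt{k/2}\;\delta^\alpha/M\asymp M^{-8}\Lambda_1^{-s}\Lambda_2^{s-\alpha}\le M^{-8}.$$
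Put $a=BM^{10}/\sqrt N$. By (6.2), $a\le a_*$. We may therefore write $\tilde v=v+v^0$, where $v\sim\mathrm N(0,a^2I_N)$ and $v,v^0,y,\tau$ are independent. Condition also on $v^0$. Except with probability $O(1/N)=o(1/M)$, we have $\|v^0\|\le4a_*\sqrt N$.

For $\theta\in\{1/M,\dots,1\}$, let $\ell_\theta(x)=\theta\lambda(x_d-1/3)$ and define the nonrandom set
$$A_\theta=\Big\{f\in\mathcal F_n:\ \sup_{Q_J}|f|\le2H^\alpha,\ \ \|f-\ell_\theta\|_{\infty,K_J}+h^s|f-\ell_\theta|_{s,K_J}\le2Mh^\alpha\Big\}.$$
On $K_J$, the difference $f_0-\ell_\tau$ consists of the small bumps. It has supremum norm $O(\delta^\alpha)$ and $s$-seminorm $O(\delta^{\alpha-s})$. Consequently
$$\{f\in\mathcal F_n:\mathcal L_s(f,f_0)\le M\}\subset A_\tau. \tag{6.4}$$
Since $s\ge1$, every $f\in A_\theta$ satisfies
$$\|\nabla(f-\ell_\theta)\|_{\infty,K_J}\lesssim Mh^{\alpha-1}\lesssim M^{-11}\lambda. \tag{6.5}$$

For $f\in A=\bigcup_\theta A_\theta$, let $\bar f_t(x)=f(z_t+xe_d)$ for $|x|\le\delta/4$, and extend it linearly to a $C^1$ function on $\mathbb R$. Put
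$$g^f_t(x)=\sqrt{k_t}\;\bar f_t\Big(\frac{v_t^0+x}{\lambda\sqrt{k_t}}\Big),\qquad g^f(v)=(g^f_t(v_t))_{t\le N}.$$
When $|Z_t|\le\sqrt M$, we have $g_t^f(v_t)=\sqrt{k_t}\,f(z_t+\zeta_te_d)$. Also put
$$S^\circ(f)=\tfrac12\sum_{i\notin I}\{Y_i-f_J(X_i)-f(X_i)\}^2,$$
which is determined by the conditioning variables.

We claim that, outside the exceptional event, there is a random number $c_n$ not depending on $f$ such that
$$\sup_{f\in A}\Big|S_n(f)-S^\circ(f)-\tfrac12\|y-g^f(v)\|^2-c_n\Big|\le B/3. \tag{6.6}$$
For $i\notin I$, the only omitted term that depends on $f$ is $\sum_{i\notin I}f_J(X_i)f(X_i)$. Its absolute value is at most $4nH^{2\alpha+d}\lesssim B/M$.

For $i\in I_t$, the point $X_i$ is within $O(n^{-3})$ of $z_t+\zeta_te_d$. Both $f$ and $f_0$ are bounded and uniformly Lipschitz on $K_J$. By (6.3), replacing $Y_i-f(X_i)$ with $\varepsilon_i-f(z_t+\zeta_te_d)$ changes $S_n$ by $O(1/n)$ in total. Completing the square in each cluster proves (6.6).

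*Step 4: marginal likelihoods of different slopes are separated.* For each $\theta$ with $\Pi(A_\theta)>0$, let
$$F_\theta=\log\int_{A_\theta}\exp\big\{-\tfrac12\|y-g^f(v)\|^2\big\}\,e^{-S^\circ(f)}\,d\Pi(f).$$
We apply Lemma 7.1 with $\Delta=M^{-1}$, $\omega=M^{-4}$ and $L=\lceil\log_2n\rceil$.

Group the points $z_t$ into blocks of side $\Lambda_1\delta$. Let $V\subset\mathbb R^N$ consist of the vectors $(\sqrt{k_t}\,q(z_t))_t$, where $q$ is a polynomial of degree at most $\underline s$ on each block. Its dimension satisfies $m\lesssim N/\Lambda_1^{d-1}$. Hence, for large $n$,
$$a\sqrt m\le CM^{-10}\le\omega^2,\qquad a\le a_*\le\omega\Delta,\qquad L\le B=\omega^2\Delta^2a\sqrt N .$$
These are the conditions (7.1).

Let $f\in A_\theta$. By (6.5), $|(g^f_t)'-\theta|\le M^{-10}=\omega^2\Delta^2$. Since $\ell_\theta(z_t)=0$, Taylor expansion of $f-\ell_\theta$ on each block gives
$$\mathrm{dist}(g^f(0),V)\lesssim\sqrt{kN}\,Mh^\alpha(\Lambda_1/\Lambda_2)^s+\|v^0\|\lesssim M^{-6}\sqrt N .$$
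For large $n$ this is at most $\omega\Delta\sqrt N$. Finally, $\|g^f(0)\|\le C\sqrt{nN}\le2^L\Delta\sqrt N$. Thus (7.2) holds.

By the lemma and a union bound, all the $F_\theta$ differ pairwise by at least $B$, except with probability $O(M^2L^2\omega)=o(1/M)$.

*Step 5: conclusion.* If $\Pi(A_\tau)=0$, then $A_\tau$ has posterior mass zero. Otherwise (6.6) gives
$$\Pi(A_\tau|\mathcal D_n)\le\exp\{2B/3+F_\tau-\max_\theta F_\theta\}.$$
When the $F_\theta$ are separated, the right side is at most $e^{-B/3}$ unless $\tau$ is the unique maximizer. The family $(F_\theta)$ is independent of $\tau$, so that event has probability at most $1/M$. By (6.4),
$$\mathbb E\,\mathrm E_0\Pi(\mathcal L_s(f,f_0)\le M|\mathcal D_n)\le2/M$$
for large $n$, uniformly in $\Pi$. Since $M\asymp n^{\kappa/(2\alpha+d)}$, we can take $c=\kappa/(4\alpha+2d)$.

For penalized least squares, use instead
$$F_\theta=\sup_{f\in A_\theta}\big\{-\tfrac12\|y-g^f(v)\|^2-S^\circ(f)-\mathrm{pen}(f)\big\},$$
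omitting those $\theta$ for which the penalty is infinite throughout $A_\theta$. Lemma 7.1 covers this case too. If $\widehat f\in A_\tau$, then $F_\tau\ge\max_\theta F_\theta-2B/3$ by (6.6), and the same argument applies. ∎

### Proof of Theorem 4.3

Condition on a design in $\Omega_n$. The posterior factorizes over the cells, of which there are at most $n$. Fix a cell $K$, and write $\mu=\mu_K$ and $\rho=(\log n)^{3/2}$. For $\vartheta=(\theta,\xi)$, rescale (3.1) to
$$F_\vartheta=P_\theta+U_\xi,\qquad P_\theta(x)=h^{-\alpha}\sum_k\theta_kx^k .$$
Taylor expansion gives $F_0:=h^{-\alpha}f_0(x_K+h\,\cdot)=P_{\theta^0}+W_0$, with $\|\theta^0\|\lesssim1$ and $\|W_0\|_\infty+|W_0|_\alpha\lesssim1$. Bounding each level of $U_\xi$ by scaling gives
$$\|U_\xi\|_\infty+|U_\xi|_s\lesssim\|\xi\|_\infty\log n. \tag{6.7}$$
It therefore suffices to show that $\|P_\theta-P_{\theta^0}\|_\infty\lesssim\rho$ outside a set of expected posterior mass $O(n^{-2})$.

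*Step 1: reduction to a deterministic problem.* Define
$$\mathcal J(\vartheta)=\|F_\vartheta-F_0\|_\mu^2+\|\vartheta\|^2,\qquad \|\vartheta\|_\Gamma^2=\vartheta^T\Gamma\vartheta=\|F_\vartheta\|_\mu^2+\|\vartheta\|^2 .$$
Here $\Gamma=A^TA+I$, where $A$ is the design matrix of (3.1). If $\bar\vartheta$ minimizes $\mathcal J$, then $\mathcal J(\vartheta)=\mathcal J(\bar\vartheta)+\|\vartheta-\bar\vartheta\|_\Gamma^2$. The posterior is $\mathrm N(\bar\vartheta+z,\Gamma^{-1})$ conditioned on $\mathcal K=\{\|\xi\|_\infty\le T\}$, where $z=\Gamma^{-1}A^T\varepsilon$ has covariance at most $\Gamma^{-1}$.

If $\|\vartheta\|_\Gamma\le1$, then $\|\xi\|_\infty\le1$, and $\|P_\theta\|_\infty\lesssim\log n$ by (6.1) and (6.7). These inequalities bound the standard deviations of the $\xi_{j,l}$ and of the coefficients of $P_\theta$ under $\mathcal N=\mathrm N(0,\Gamma^{-1})$. There are $O(n^{d/(2\alpha)})$ coordinates. Hence, for a large constant $C_1$, the symmetric convex set
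$$\mathcal E=\{\|\xi\|_\infty\le T/4,\ \|P_\theta\|_\infty\le C_1\rho\}$$
has probability at least $1-n^{-2}$ under both $\mathcal N$ and the law of $z$. Assume that $z\in\mathcal E$.

The Gaussian shift and isoperimetric inequalities [5, Chapter 2] give
$$\mathcal N(x+\mathcal E)\ge e^{-\|x\|_\Gamma^2/2}\mathcal N(\mathcal E),\qquad \mathcal N\{x:\mathrm{dist}_\Gamma(x,\mathcal E)\ge t\}\le e^{-t^2/2}.$$
For a large constant $C_2$, let
$$\mathcal B=\{\vartheta\in\mathcal K:\|P_\theta-P_{\theta^0}\|_\infty>(C_2+2C_1)\rho\},$$
$$\mathcal B'=\{\|\xi\|_\infty\le2T,\ \|P_\theta-P_{\theta^0}\|_\infty\ge C_2\rho\}.$$
Since $\mathcal B+2\mathcal E\subset\mathcal B'$, every point of $\mathcal B-\bar\vartheta-z$ has $\Gamma$-distance at least $\inf_{\mathcal B'}\|\vartheta-\bar\vartheta\|_\Gamma$ from $\mathcal E$. On the other hand, $\mathcal K-\bar\vartheta-z$ contains $\vartheta^*-\bar\vartheta+\mathcal E$ whenever $\|\xi^*\|_\infty\le T/2$. The two Gaussian inequalities yield
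$$\Pi(\mathcal B|\mathcal D_n)\le2\exp\Big\{-\tfrac12\Big(\inf_{\mathcal B'}\mathcal J-\inf_{\|\xi^*\|_\infty\le T/2}\mathcal J(\vartheta^*)\Big)\Big\}. \tag{6.8}$$

*Step 2: a competitor that is better at every point.* We compare errors pointwise, so that the comparison holds for any design. A related device is used for Lipschitz least squares in [15].

Fix $\vartheta\in\mathcal B'$ and write
$$e=F_\vartheta-F_0=Q+W,\qquad Q=P_\theta-P_{\theta^0},\qquad W=U_\xi-W_0 .$$
Then $\|Q\|_\infty\ge C_2\rho$ and $\|W\|_\infty+|W|_s\le C_3\rho$, where $C_3$ does not depend on $C_2$. For large $C_2$, (6.1) gives $\|e\|_\mu\ge\rho$.

The spline spaces at successive levels are nested. Level $j$ approximates $W_0$ uniformly within $O(2^{-j\alpha})$, and B-spline coefficients are bounded by a constant times the supremum norm of the spline [16, Chapter 12]. Telescoping gives
$$W_0=\sum_{j\ge0}\sum_lc_{j,l}B_{j,l},\qquad|c_{j,l}|\lesssim2^{-j\alpha}.$$
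Let $E_j=\{x\in[0,1]^d:|e(x)|\le C_4\,2^{-j\alpha}\}$. For $j\le J^*$, put $\xi^*_{j,l}=2^{js}c_{j,l}$ if the support of $B_{j,l}$ meets $E_j$, and $\xi^*_{j,l}=0$ otherwise. Set $\vartheta^*=(\theta^0,\xi^*)$. Then $\|\xi^*\|_\infty\lesssim1$, so $\|\xi^*\|_\infty\le T/2$ for large $n$.

An omitted term of level $j\le J^*$ can be nonzero at $x$ only if $2^{-j\alpha}<|e(x)|/C_4$. The B-splines of each level are nonnegative and sum to one. Summing a geometric series, we obtain for large $C_4$
$$|F_{\vartheta^*}(x)-F_0(x)|\le\tfrac12|e(x)|+Cn^{-1/2}\qquad\text{for all }x .$$
Let $N_j$ be the number of dyadic cubes of side $2^{-j}$ that meet $E_j$. Since $\mu$ has total mass at most $n$,
$$\mathcal J(\vartheta^*)\le\tfrac12\|e\|_\mu^2+C+C\sum_{j=0}^{J^*}N_j\,2^{-2j(\alpha-s)}. \tag{6.9}$$

*Step 3: counting cubes.* In case 1, use $N_j\le2^{jd}$. In case 3, $Q$ is constant and $|e|\ge(C_2-C_3)\rho$, so $N_j=0$ for large $n$.

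In case 2, we may assume that $r=\underline\alpha\ge1$. Then $W$ is $C^r$. Because $s\ge r$, its derivatives up to order $r$ are bounded by a constant times $C_3\rho$. For large $C_2$, Lemma 7.2 therefore applies to $u=e/\|Q\|_\infty$. Since $E_j\subset\{|u|\le2^{-jr}\}$, it gives $N_j\lesssim2^{j(d-1)}$.

In all three cases, the sum in (6.9) is $O(\log n)$. As $\mathcal J(\vartheta)\ge\|e\|_\mu^2$, we obtain
$$\mathcal J(\vartheta)-\mathcal J(\vartheta^*)\ge\rho^2/2-C\log n\ge\rho^2/4,$$
uniformly over $\vartheta\in\mathcal B'$. Thus (6.8) is at most $2e^{-\rho^2/8}=O(n^{-2})$. ∎

### Proof of Theorem 4.4

Condition on a design in $\Omega_n$. Rescale by $F=h^{-\alpha}f(h\,\cdot)$, so that the cells become unit cubes. Let $\mu$ be the measure that restricts to the translate of $\mu_K$ on each cell. The squared norm (3.2) becomes $h^{2\alpha}\int F^2+\sum_{|k|=\alpha}\int(D^kF)^2$.

Write $\|F\|_K$ for the norm of $W^{\alpha,2}(K)$. By the Bramble–Hilbert lemma, $F$ is on $K$ a polynomial of degree $\alpha-1$ plus a remainder controlled by the derivatives of order $\alpha$. The embedding into bounded functions and (6.1) then give
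$$\|F\|_K^2\lesssim\int_KF^2\,d\mu+\sum_{|k|=\alpha}\int_K(D^kF)^2. \tag{6.10}$$
Sobolev's embedding also shows that $\|F\|_K$ dominates the $C^{r+1/4}(K)$ norm, up to a constant.

By conjugacy, a posterior draw equals $F_0+u+Z_1+Z_2$. Here $u$ is the bias of the posterior mean, $Z_1$ is its noise term, and $Z_2$ is the centered posterior. For $i=1,2$ and a continuous linear functional $\psi$,
$$\mathrm{Var}\,\psi(Z_i)\le\sup\{\psi(F)^2:\|F\|_\mu^2+\|F\|_{\mathbb H}^2\le1\}.$$
By (6.10), on each cell the Gaussian processes $D^kZ_i$ with $|k|\le r$ have bounded variance, and their increments have standard deviation $O(\|x-y\|^{1/4})$. Dudley's bound and Gaussian concentration [5, Chapter 2] show that they are $O(\sqrt{\log n})$ on all cells, with probability $1-O(n^{-1})$.

The bias satisfies
$$\int uw\,d\mu+\langle u,w\rangle_{\mathbb H}=-\langle F_0,w\rangle_{\mathbb H}\qquad\text{for all }w\in W^{\alpha,2}.$$
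Take $w=\chi u$, with $\chi(x)=\exp\{-\epsilon(1+\|x-x_0\|^2)^{1/2}\}$ and $0<\epsilon\le1$. On each cell, $\chi$ is comparable to its maximum $\chi_K$. Moreover, $|D^k\chi|\lesssim\epsilon\chi$ for $1\le|k|\le\alpha$. The functions $h^{2\alpha}F_0$ and $D^kF_0$, $|k|=\alpha$, are bounded. Leibniz's rule and (6.10) give
$$\sum_K\chi_K\|u\|_K^2\le C\epsilon\sum_K\chi_K\|u\|_K^2+C\sum_K\chi_K\|u\|_K .$$
Fix $\epsilon\le1/(2C)$. By the Cauchy–Schwarz inequality, $\sum_K\chi_K\|u\|_K^2\lesssim\sum_K\chi_K\lesssim1$. Since $x_0$ is arbitrary, $\max_K\|u\|_K\lesssim1$, which completes the proof. ∎

### Proof of Corollaries 4.5 and 4.6

Suppose that an order $r\ge1$ with $\alpha-r<(d-1)/2$ were attainable. By dominated convergence, the first expectation in Theorem 4.1 would tend to one, a contradiction.

Sufficiency in Corollary 4.5(a) is case 2 of Theorem 4.3. This also covers $r=\underline\alpha$ in part (b). If $r<\underline\alpha$, the hypotheses of (b) and $\alpha-r\ge(d-1)/2$ imply $\alpha-r\ge d/2$, so case 1 applies.

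For Corollary 4.6, if $f\in\mathcal H^\alpha(n^c/3)$ and $\|f-f_0\|_\infty\le n^ch^\alpha/3$, then $\mathcal L_\alpha(f,f_0)\le2n^c/3+1\le n^c$. Apply Theorem 4.1. Constrained least squares corresponds to a penalty with values $0$ and $\infty$. ∎

### Proof of Theorem 5.1

On the event in (a), the set $\{f:\mathcal L_s(f,f_0)\le n^c\}$ contains $\mathcal C_n$ and so has posterior mass at least $1-\gamma$. The claim follows from Theorem 4.1 and Markov's inequality.

For (b), let $\widehat f$ and $\widehat t$ be the center and radius before inflation. By Theorem 4.3, with probability tending to one, the ball of radius $C(\log n)^{3/2}$ about $f_0$ has posterior mass above $\max(\gamma,1-\gamma)$. Then $\widehat t\lesssim(\log n)^{3/2}$. The two balls intersect, so also $\mathcal L_s(\widehat f,f_0)\lesssim(\log n)^{3/2}$.

It remains to bound $\widehat t$ from below. Some cell contains at most $nh^d$ observations. Given all other coefficients, the posterior of its constant coefficient is normal with variance at least $(1+nh^d)^{-1}\gtrsim h^{2\alpha}$. A ball of radius $t$ confines this coefficient to an interval of length $2th^\alpha$, and so has posterior mass $O(t)$. Hence $\widehat t\gtrsim1-\gamma$, and the inflated ball contains $f_0$ for large $n$. ∎

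## 7. Appendix

The first lemma says that two marginal likelihoods with different slopes are rarely close, whatever the mixing measures. For a tuple $g=(g_1,\dots,g_N)$ of $C^1$ functions on $\mathbb R$, write $g(v)=(g_t(v_t))_{t\le N}$.

**Lemma 7.1.** Let $V\subset\mathbb R^N$ be a subspace of dimension $m\ge1$. Let $y\sim\mathrm N(0,I_N)$ and $v\sim\mathrm N(0,a^2I_N)$ be independent. Let $\omega,\Delta\in(0,1]$, let $L\ge1$ be an integer, and suppose that
$$a\sqrt m\le\omega^2,\qquad a\le\omega\Delta,\qquad L\le B\le\omega^2\Delta^2a\sqrt N. \tag{7.1}$$
Let $\tau_1,\tau_2\in[0,1]$ satisfy $|\tau_1-\tau_2|\ge\Delta$. Let $\mathcal A_i$ be the set of tuples $g$ with
$$\max_t\|g_t'-\tau_i\|_\infty\le\omega^2\Delta^2,\quad \mathrm{dist}(g(0),V)\le\omega\Delta\sqrt N,\quad \|g(0)\|\le2^L\Delta\sqrt N. \tag{7.2}$$
For $\beta\ge1$ and nonzero finite measures $P_i$ on $\mathcal A_i$, put
$$F_i(y,v)=\beta^{-1}\log\int\exp\{-\beta\|y-g(v)\|^2/2\}\,dP_i(g).$$
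Then, for an absolute constant $C$,
$$\mathrm P(|F_1-F_2|<B)\le CL^2\omega .$$
The same bound holds for $F_i=\sup_{g\in\mathcal A_i}\{-\|y-g(v)\|^2/2-p_i(g)\}$, where $p_i:\mathcal A_i\to[0,\infty]$ is not identically infinite.

*Proof.* All constants in this proof are absolute. We may assume that $\omega$ is small. By (7.1), $N\ge\omega^{-6}$. Put $\eta=\omega^2\Delta^2$ and $\varrho_0=\Delta\sqrt N/64$.

Divide the tuples into shells: shell $0$ is $\{\|g(0)\|\le\varrho_0\}$, and shell $k$ is $\{2^{k-1}\varrho_0<\|g(0)\|\le2^k\varrho_0\}$ for $1\le k\le L+6$. Each $F_i$ exceeds the largest of its restrictions to a shell by at most $\log(L+7)\le3B$. By a union bound over pairs of shells, it suffices to prove
$$\mathrm P(|F_1-F_2|\le4B)\lesssim\omega \tag{7.3}$$
when each $P_i$ is supported on a single shell.

*Case 1: both measures are on shell $0$.* Except with probability $O(1/N)$, we have $\|y\|\ge\sqrt N/2$ and $\|v\|\le2a\sqrt N$. Then $\|g(v)\|\le\varrho_0+2\|v\|\le\Delta\sqrt N/32$.

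Let $e=y/\|y\|$. The derivative of $F_i$ with respect to $v$ in the direction $e$ is an average over $g$ of
$$\sum_te_t\{y_t-g_t(v_t)\}\,g_t'(v_t).$$
This differs from $\tau_i\|y\|$ by at most $\eta\|y\|+2\|g(v)\|$. The derivative of $F_1-F_2$ therefore has constant sign and absolute value at least $\Delta\sqrt N/4$, throughout the ball $\|v\|\le2a\sqrt N$.

Condition on $y$ and on the component of $v$ orthogonal to $e$. Within the ball, the event in (7.3) confines $\langle v,e\rangle\sim\mathrm N(0,a^2)$ to an interval of length $32B/(\Delta\sqrt N)$. By (7.1), this has probability $O(\omega^2)$.

*Case 2: some measure is on a higher shell.* By symmetry, assume that $P_1$ is on shell $k\ge1$ and that $P_2$ is on a shell of index at most $k$. Put
$$\varrho=2^k\varrho_0,\qquad b=\tau_2-\tau_1,\qquad \sigma=|b|a\varrho .$$
Then $\varrho\ge\Delta\sqrt N/32$ and $1\le B\lesssim\omega^2\sigma$.

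Write $v=u+w$ with $w\in V$ and $u\perp V$. Condition on $u$, which satisfies $\|u\|\le2a\sqrt N$ except with probability $O(1/N)$. Define
$$H_i(y,w)=F_i(y+\tau_iw,\,u+w).$$
This is the defining expression of $F_i$ with $g(v)$ replaced by $z_i(g,w)=g(u+w)-\tau_iw$, and
$$\|z_i(g,w)-g(0)\|\le2\|u\|+\eta\|w\|. \tag{7.4}$$

We first show that $H_i$ hardly depends on $w$. Differentiation gives
$$\|\nabla_wH_i\|\le\eta\,(\|y\|+\varrho+2\|u\|+\eta\|w\|).$$
Let $w'$ be an independent copy of $w$. The Gaussian Poincaré inequality $\mathrm{Var}_wH_i\le a^2\mathrm E_w\|\nabla_wH_i\|^2$ yields
$$\mathrm E|H_i(y,w)-H_i(y,w')|\lesssim a\eta\varrho/\Delta\le\omega^2\sigma. \tag{7.5}$$

The law of $(y-\tau_iw,w,w')$ is within total variation distance $\mathrm E\|w\|\le\omega^2$ of the law of $(y,w,w')$. Also $F_i(y,v)=H_i(y-\tau_iw,w)$. By (7.5) and Markov's inequality, we can replace $F_i(y,v)$ with $H_i(y-\tau_iw,w')$, making an error of at most $\omega\sigma$ outside an event of probability $O(\omega)$. Applying the total variation bound once more, to $y-\tau_2w$, gives
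$$\mathrm P(|F_1-F_2|\le4B)\le C\omega+\mathrm P\big(|H_1(y+bw,w')-H_2(y,w')|\le C\omega\sigma\big). \tag{7.6}$$

Condition on $w'$, which satisfies $\|w'\|\le1$ except with probability $\omega^2$. Let $\pi_V$ be the orthogonal projection onto $V$. By (7.2) and (7.4), the vector $z=z_1(g,w')$ satisfies
$$\varrho/4\le\|\pi_Vz\|\le\|z\|\le2\varrho$$
for $P_1$-almost every $g$. The function
$$\Phi(y)=H_1(y,w')+\tfrac12\|y\|^2=\beta^{-1}\log\int e^{\beta\langle y,z\rangle-\beta\|z\|^2/2}\,dP_1$$
is convex and $2\varrho$-Lipschitz. Its gradient is the mean of $z$ under the tilted measure, and its Hessian is $\beta$ times the covariance.

The Laplacian $\Delta_V\Phi$ along $V$ is therefore nonnegative and at least $\varrho^2/16-\|\pi_V\nabla\Phi\|^2$. Gaussian integration by parts gives $\mathrm E\Delta_V\Phi(y)=\mathrm E\langle\pi_Vy,\nabla\Phi(y)\rangle\le2\varrho\sqrt m$. Hence
$$\mathrm P\big(\|\pi_V\nabla\Phi(y)\|^2\le\varrho^2/32\big)\le64\sqrt m/\varrho\lesssim\omega. \tag{7.7}$$

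Next expand
$$H_1(y+bw,w')=H_1(y,w')+b\langle\nabla\Phi(y),w\rangle+\mathrm{Rem}-b\langle y,w\rangle-\tfrac12b^2\|w\|^2,$$
where $\mathrm{Rem}\ge0$ by convexity. The vector $y+bw$ has the same law as $y+(\sqrt{1+a^2b^2}-1)\pi_Vy$. It follows that
$$\mathrm E\,\mathrm{Rem}=\mathrm E\Phi(y+bw)-\mathrm E\Phi(y)\le\varrho a^2b^2\sqrt m\le\omega^2\sigma .$$
The last two terms of the expansion have total expected absolute value at most $2\lesssim\omega^2\sigma$. Thus the three error terms together are at most $\omega\sigma$, except with probability $O(\omega)$.

Given $y$ outside the event in (7.7), the linear term $b\langle\nabla\Phi(y),w\rangle$ is normal with standard deviation at least $\sigma/6$, while $H_1(y,w')-H_2(y,w')$ is fixed. The last probability in (7.6) is therefore $O(\omega)$. This proves (7.3).

For the final assertion, choose a sequence $(g^l,p_i(g^l))$ that is dense in the finite part of the graph of $p_i$, using locally uniform convergence for $g$. Take $P_i=\sum_l2^{-l}e^{-\beta p_i(g^l)}\delta_{g^l}$. As $\beta\to\infty$, the corresponding $F_i$ converges pointwise to the supremum. The bound is uniform in $\beta$, so Fatou's lemma completes the proof. ∎

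The second lemma is a covering version of a fact studied by Yomdin [18], that functions close to a nonzero polynomial have thin zero sets.

**Lemma 7.2.** For each integer $r\ge1$ there are constants $\epsilon_0>0$ and $C$, depending only on $r$ and $d$, with the following property. Let $u=Q+W$ on $[0,1]^d$, where $Q$ is a polynomial of degree at most $r$ with $\|Q\|_\infty=1$, and $W\in C^r$ satisfies $\max_{|k|\le r}\|D^kW\|_\infty\le\epsilon_0$. Then, for each $\delta=2^{-j}$, the set $\{|u|\le\delta^r\}$ meets at most $C\delta^{-(d-1)}$ dyadic cubes of side $\delta$.

*Proof.* Given $Q$ and a point $x_0$, some homogeneous Taylor term of $Q$ at $x_0$ is nonzero. Let $k\le r$ be its degree. The directions $\nu$ with $\partial_\nu^kQ(x_0)\ne0$ form a nonempty open set. We can therefore choose finitely many of them such that, for each $i\le r$, the operators $\partial_\nu^i$ span all partial derivatives of order $i$.

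For these directions, $|\partial_\nu^ku|$ is bounded above and away from zero on a convex neighborhood $O$ of $x_0$ in the cube, whenever $u$ is close to $Q$ in $C^r$. By compactness in $(Q,x_0)$, finitely many such configurations suffice, with uniform constants and a uniform $\epsilon_0$.

Fix one configuration, and let $\ell=A\delta$ for a large constant $A$. We may assume that $\ell\le1$, since otherwise the claim is trivial. Let $\psi$ be the restriction of $u$ to a chord of $O$ in one of the chosen directions. By Rolle's theorem, $\psi,\dots,\psi^{(k-1)}$ have at most $k^2$ zeros in total. Remove all points within distance $\ell$ of these zeros or of the ends of the chord.

Let $x$ be a remaining point, and let $I_i$ be the interval of radius $2^{i-k}\ell$ about $x$. We show by downward induction that $|\psi^{(i)}|$ varies by at most a constant factor on $I_i$. This holds for $i=k$. Suppose it holds for $i+1$. Since $\psi^{(i)}$ is monotone and has no zero in $I_{i+1}$,
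$$\inf_{I_i}|\psi^{(i)}|\ge2^{i-k}\ell\,\inf_{I_{i+1}}|\psi^{(i+1)}|\gtrsim\ell\,\sup_{I_{i+1}}|\psi^{(i+1)}| .$$
The right side also bounds the oscillation of $\psi^{(i)}$ on $I_i$, which completes the induction.

Chaining these inequalities gives $\ell^i|\psi^{(i)}(x)|\lesssim|\psi(x)|$ for $i\le k$, and $\ell^k\lesssim|\psi(x)|$. The first bound extends to $k<i\le r$, because those derivatives are bounded and $\ell\le1$.

By Fubini's theorem, the removed points form a set of volume $O(\ell)$, over all directions and neighborhoods. At every other point $x$, the spanning property gives
$$\ell^r+\sum_{1\le|i|\le r}\ell^{|i|}|D^iu(x)|\lesssim|u(x)| .$$
For $\|y-x\|_\infty\le\delta$, Taylor's formula now shows that $|u(y)-u(x)|\le C|u(x)|/A$. If $A$ is large, then $|u(y)|\ge|u(x)|/2>\delta^r$.

Every dyadic cube of side $\delta$ that meets $\{|u|\le\delta^r\}$ thus lies in the removed set. Comparing volumes gives the bound. ∎
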